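# Bayesian Test-Time Training Is a Low-Rank Update: A Square-Root Law Beyond the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time training (TTT) specializes a pretrained model to a prompt, usually through a small adapter. Its Bayesian interpretation has rested on linearizing the model, leaving open how much of Bayesian inference a restricted update can perform. We show that a low-rank update can perform all of it. For a network of any architecture with a Gaussian weight prior, one prior sample, shared by all prompts, can be turned into an *exact* posterior sample. Up to a logarithm, the expected rank required is at most the square root of the information in the prompt. Our results are as follows: (1) we prove a dimension-free transportation inequality for the rank metric, which gives this square-root law for all weight matrices jointly; (2) we show that an adapter on top of shared noise reproduces the whole trajectory of noisy full-parameter TTT, for any loss; and (3) we prove that the square root is necessary and that the logarithm in the inequality cannot be removed.

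## 1. Introduction

TTT updates a model on the prompt before answering a query (Sun et al., 2020). Keeping a separate copy of the weights for each prompt is expensive, so the update is usually restricted, for example to a low-rank adapter (LoRA; Hu et al., 2022; Akyürek et al., 2025).

Wakayama (2026) studies restricted updates through Bayes risk. In the kernel regime, few-step TTT computes a Gaussian posterior mean, a fixed update subspace leaves an irreducible error, and the best subspace depends on the query. That analysis leaves open large updates, changing representations, non-squared losses, and low-rank update designs. In these settings the posterior can be multimodal, and there is no fixed Jacobian whose span contains the update.

We ask three questions without linearizing the model: (i) *whether a restricted update can be exactly Bayesian*, (ii) *how large it must be*, and (iii) *whether it can stay small throughout training*.

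Our approach is to compare distributions of weights. A full-rank displacement cannot be approximated by a low-rank matrix. If the weights carry Gaussian uncertainty, however, a low-rank matrix correlated with that uncertainty can have exactly the same effect on their law. We establish three claims.

- **(C1)** Any mean shift of a standard Gaussian matrix with Frobenius norm at most $2/5$ is realized exactly by a rank-one update (Thm. 3.1). A prior sample can be turned into a posterior sample with expected block ranks $r_b$ satisfying
$$\sum_b r_b^2\le 170\,\mathcal H\log\frac{e\mathcal J}{2\mathcal H},$$
where $\mathcal H$ and $\mathcal J$ are the mutual and Fisher information of the prompt (Thms. 4.1–4.2).
- **(C2)** Any noisy optimizer with bounded steps can be simulated online by a low-rank adapter and a prompt-independent noise path. Up to logarithms, the rank is the maximal path length divided by the noise level (Thm. 5.1).
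- **(C3)** The square-root law is necessary even for constant-factor Bayes accuracy. The logarithm in the transportation inequality and the linear dependence on path length are also necessary (Props. 6.1–6.3).

### 1.1 Related Work

**Test-time training and low-rank adaptation.** Gozeten et al. (2025) analyze TTT for linear transformers, and Malladi et al. (2023) study LoRA in the kernel regime. The closest square-root law is due to Jang et al. (2024). Using the rank reduction of Barvinok (1995) and Pataki (1998), they show that rank $O(\sqrt n)$ suffices to minimize a linearized training loss on $n$ labels. Zeng and Lee (2024) treat nonlinear networks, with ranks that depend on width. Schulman et al. (2025) argue empirically that adapter capacity should track the information in the data. Our bound covers nonlinear networks and matches the full weight distribution, hence the prediction at every query.

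**Bayesian view of adapters.** Bayesian low-rank methods place an approximate posterior on the factors (Yang et al., 2024; Coscia et al., 2026; Toure and Stephens, 2026). We target the posterior of the unrestricted network. Writing a posterior sample as a prior sample plus a correction is classical for Gaussian processes (Wilson et al., 2020).

**Transportation inequalities.** Talagrand (1996) bounds Euclidean transport from a Gaussian by relative entropy $H$. Marton's (1986) inequality, applied to the rows of a $D\times D$ matrix, gives expected rank at most $\sqrt{DH/2}$. The concentration bound of Chatterjee (2007) for Haar matrices is also polynomial in $D$. Thm. 4.1 contains no dimension. Its proof uses the drift of Föllmer (1985), as developed by Lehec (2013), and a Gaussian coupling lemma of Song (2026). Hiding structured steps inside a Gaussian law also appears in discrepancy theory (Liu et al., 2022).

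## 2. Setup: tasks, adapters, and risk

The adaptable weights $w=(w^{(b)})_{b\in\mathcal B}$ are finitely many matrices $w^{(b)}\in\mathbb R^{p_b\times q_b}$, with pretrained value $w_0$. We write $\|\cdot\|$ for the Frobenius norm. An array is *standard* if its entries are independent $\mathcal N(0,1)$ variables, and $\gamma$ denotes its law.

**Assumption 2.1 (Nonlinear task model).** The task is $w_\star\sim\pi:=\mathcal N(w_0,\tau^2I)$. The prompt $P_n$ takes values in a standard Borel space. Its likelihood $p(P_n\mid w)$ is positive and locally Lipschitz in $w$, and
$$\mathcal J:=\tau^2\,\mathbb E\|\nabla_w\log p(P_n\mid w_\star)\|^2<\infty .$$
The query $X$ is independent of $w_\star$ given $P_n$. Its target $Y$ is square integrable, with $\mathbb E[Y\mid w_\star,P_n,X]=f_{w_\star}(X;P_n)$.

No other property of the network $f$ is used. Rank is invariant under $w^{(b)}\mapsto A_bw^{(b)}B_b$ for invertible $A_b,B_b$. Our results therefore also cover independent blocks with Kronecker-factored covariances, after whitening.

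**Information in the prompt.** Let
$$\mathcal H:=\mathbb E\,\mathrm{KL}\big(\pi(\cdot\mid P_n)\,\|\,\pi\big)$$
be the mutual information between task and prompt. The Gaussian log-Sobolev inequality gives $2\mathcal H\le\mathcal J$. If the inputs are independent of the task and the $n$ labels lie in a finite set $\mathcal Y$, then $\mathcal H\le n\log|\mathcal Y|$ for every architecture. For a linear model with prompt kernel $K$ and Gaussian noise of variance $\sigma^2$,
$$\mathcal H=\tfrac12\log\det(I+\tau^2K/\sigma^2),\qquad \mathcal J=\tau^2\operatorname{tr}K/\sigma^2 .$$

**Adapter rules.** An *adapter rule* consists of a base $\bar w$, independent of the task, prompt and query, and an update $\Delta$ sampled given $(\bar w,P_n)$. It predicts with $f_{\bar w+\Delta}$. The base can be drawn once and shared, so only $\Delta$ is stored per prompt. We measure its size by
$$r_b:=\mathbb E\operatorname{rank}\Delta^{(b)} .$$

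**Bayes gap.** Following Wakayama (2026), let $M_{\rm Bayes}=\mathbb E[Y\mid P_n,X]$. The Bayes gap $\mathcal G(M):=\mathbb E(M-M_{\rm Bayes})^2$ is the excess squared-error risk of a predictor $M$. With $\mathcal V_0:=\mathbb E\operatorname{Var}(f_{w_\star}(X;P_n)\mid P_n,X)$, orthogonality gives
$$\mathbb E\big(M-f_{w_\star}(X;P_n)\big)^2=\mathcal G(M)+\mathcal V_0. \tag{1}$$

## 3. A rank-one update can shift a Gaussian

We start with the simplest change of distribution, a mean shift.

**Theorem 3.1 (Rank-one shift).** *For every $\mu\in\mathbb R^{p\times q}$ there are random matrices $Z,R$ with $Z$ standard and $Z+R\sim\mathcal N(\mu,I)$. They can be chosen to satisfy either of the following.*

*(a) If $\|\mu\|\le2/5$, then $\operatorname{rank}R\le1$ almost surely.*

*(b) For arbitrary $\mu$, $\mathbb E\operatorname{rank}R\le4.1\,\|\mu\|$.*

For example, take $\mu=0.4\,I_D/\sqrt D$. Its best rank-one approximation retains only a fraction $1/D$ of its squared norm. Yet a rank-one update reproduces the shift exactly.

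**Which directions.** If $\mu=U\Sigma V^\top$ is a singular value decomposition, the update in (a) is
$$R=(U\Sigma^{1/2}s)(V\Sigma^{1/2}s)^\top,\qquad s_i\overset{\rm iid}{\sim}\mathrm{Unif}[-\sqrt3,\sqrt3]. \tag{2}$$
Such unbiased rank-one sketches are familiar (Tallec and Ollivier, 2018), and their error $R-\mu$ can be very large. The new point is that $s$ can be correlated with $Z$ so that adding this error leaves the law of $Z$ unchanged.

Because the bound in (b) is linear, many small shifts can be accumulated.

**Proposition 3.2 (From drift to rank).** *Let $x_0=0$ and $x_{k+1}=x_k+a_k+\xi_{k+1}/\sqrt T$ for $0\le k<T$. Assume that $(a_k)$ and $(\xi_k)$ are adapted to a filtration $(\mathcal F_k)$, and that $\xi_{k+1}$ is standard and independent of $\mathcal F_k$. Then there are $Z\sim\gamma$ and $\Delta$ such that $Z+\Delta$ has the law of $x_T$ and, for every block,*
$$\mathbb E\operatorname{rank}\Delta^{(b)}\le4.1\sum_{k=0}^{T-1}\frac{\mathbb E\|a_k^{(b)}\|}{\sqrt{1-k/T}} .$$

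Each step costs its length divided by the standard deviation of the noise still to come.

## 4. Exact Bayesian inference by a low-rank update

### 4.1 A transportation inequality for the rank metric

Any law of finite relative entropy is the endpoint of a Brownian motion with a drift of finite energy. Combining this fact with Prop. 3.2 gives the following inequality.

**Theorem 4.1 (Rank transportation inequality).** *Let $\nu=g\gamma$ be a probability measure with $H:=\mathrm{KL}(\nu\|\gamma)<\infty$.*

*(a) Suppose that $g$ is positive and locally Lipschitz, and that $J:=\mathbb E_\nu\|\nabla\log g\|^2<\infty$. Then there are $Z\sim\gamma$ and $\Delta$ with $Z+\Delta\sim\nu$ and*
$$\sum_b\big(\mathbb E\operatorname{rank}\Delta^{(b)}\big)^2\le170\,H\log\frac{eJ}{2H}.$$
*The right side is read as zero if $H=0$.*

*(b) Without any regularity, let $t\in(0,1)$, and let $W\sim\nu$ and $Z'\sim\gamma$ be independent. Then the same conclusion holds for the law of $tW+\sqrt{1-t^2}\,Z'$, with right side $34H\log\frac1{1-t}$.*

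### 4.2 The square-root law

**Theorem 4.2 (Bayesian TTT is a low-rank update).** *Under Assumption 2.1, there is an adapter rule with base $\bar w\sim\pi$ such that*
$$\bar w+\Delta\mid P_n\ \sim\ \pi(\cdot\mid P_n),\qquad \sum_br_b^2\le170\,\mathcal H\log\frac{e\mathcal J}{2\mathcal H}.$$
*The rule does not use the query. For every query distribution allowed by Assumption 2.1, the average of $m$ independent copies of its prediction has Bayes gap $\mathcal V_0/m$.*

For $n$ labels from a fixed alphabet, the expected ranks are thus $O(\sqrt{n\log(e+\mathcal J)})$. Width and depth enter only through the logarithm of $\mathcal J$. The conclusion holds even if the posterior is multimodal or the hidden representations change completely.

**Other prompt losses.** Thm. 4.1 does not require a well-specified likelihood. It applies to a Gibbs posterior $\nu\propto e^{-L}\pi$ for any nonnegative, $\pi$-integrable prompt loss $L$, including leave-one-out and self-supervised losses. Jensen's inequality gives $H\le\mathbb E_\pi L-\mathbb E_\nu L$. Up to the logarithm, the squared rank is therefore controlled by the decrease in prompt loss.

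### 4.3 Rank allocation across Transformer blocks and heads

Take each attention-head or MLP matrix as a block. The proof gives the allocation
$$r_b\le4.1\int_0^1\frac{\mathbb E\|u_t^{(b)}\|}{\sqrt{1-t}}\,dt. \tag{3}$$
Here $u_t$ is the conditional mean of $\tau\nabla_w\log p(P_n\mid w)$ given a noisy view of a posterior sample $w$. Block $b$ is modified with probability at most $r_b$, so a head with a small score in (3) is usually left untouched.

> **Takeaway (C1): how large an update must be.** Exact Bayesian adaptation needs a total squared rank proportional to the information in the prompt, up to a logarithm. One adapter serves every query.

## 5. Keeping the whole trajectory low rank

Thm. 4.2 describes the result of adaptation. We next consider the training process of a given optimizer:
$$w_{k+1}=w_k+a_k+\varsigma\,\xi_{k+1},\qquad 0\le k<T. \tag{4}$$
The $\xi_k$ are independent standard arrays and $\varsigma>0$. The step $a_k$ is any measurable function of the prompt, the past iterates and an independent seed, subject to $\|a_k^{(b)}\|\le G_b$ with $G_b>0$. This includes noisy clipped SGD and clipped Langevin dynamics on nonconvex losses. Define
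$$\Lambda_b:=\frac{TG_b}{\varsigma\sqrt T},$$
the maximal path length in units of the accumulated per-coordinate noise. Also let $m_b:=\lceil\log_2(1+\min\{p_b,q_b\})\rceil$ and $N:=\sum_bm_b$.

**Theorem 5.1 (Low-rank simulation of full-parameter TTT).**

*(a) There is an adapter rule with base $\bar w\sim\mathcal N(w_0,\varsigma^2TI)$ such that, given the prompt, $\bar w+\Delta$ has the law of $w_T$, and $r_b\le8.2\,\Lambda_b$.*

*(b) Let $\delta\in(0,1)$, and let $\Xi$ be a standard Brownian motion in weight space, independent of the prompt. There is an online rule that maintains updates $\Delta_k$ in factored form with*
$$\operatorname{rank}\Delta_k^{(b)}\le m_b\rho_b,\qquad \rho_b:=\Big\lceil\max\Big\{\Lambda_b\sqrt{8m_b},\ \sqrt{24\log(N/\delta)}\Big\}\Big\rceil .$$
*For every prompt, the law of $(w_0+\varsigma\Xi_k+\Delta_k)_{k\le T}$ is within total variation distance $\delta$ of the law of $(w_k)_{k\le T}$. The rule calls the optimizer once per step.*

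**Mechanism.** In (b), the two factors of the adapter receive no drift. They are driven by a common noise whose Itô cross-variation equals the desired full-rank step, as in a Wishart process (Bru, 1991). This noise is negatively correlated with $\Xi$, in such a way that the total noise in the weights is again a standard Brownian motion.

> **Takeaway (C2): following a given optimizer.** Noisy full-parameter TTT is, in law, a shared noise path plus a low-rank per-prompt update. Any guarantee for (4) transfers, with at most $\delta$ added to its failure probability.

## 6. Necessity of the square root and the logarithm

The first lower bound allows any base, random or deterministic. It asks only for the accuracy of one posterior sample.

**Proposition 6.1 (The square root is necessary).** *For any positive integers $(d_b)$, there is a linear-Gaussian model with $d_b\times d_b$ blocks,*
$$\mathcal H=(\log2)\sum_bd_b^2,\qquad \mathcal J=3\sum_bd_b^2,$$
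*in which every adapter rule with $\mathcal G\le\mathcal V_0$ satisfies $\sum_br_b^2\ge\mathcal H/400$.*

**Proposition 6.2 (The logarithm is necessary).** *There is a universal $\kappa_0$ with the following property. For all $H_0>0$ and $\kappa\ge\kappa_0$, there is a law $\nu$ on one square block that satisfies the hypotheses of Thm. 4.1(a), with $H\le H_0$ and $J\le\kappa H_0$, and for which every coupling $Z\sim\gamma$, $Z+\Delta\sim\nu$ has*
$$(\mathbb E\operatorname{rank}\Delta)^2\ge\tfrac1{40}H_0\log\kappa .$$

**Proposition 6.3 (Path length is necessary).** *For every $T$ and $\Lambda\ge3$, there is a one-block instance of (4) with $\Lambda_b=\Lambda$ for which every adapter rule with the base and output law of Thm. 5.1(a) has $r_b\ge\frac59\lfloor\Lambda/3\rfloor$.*

> **Takeaway (C3): sharpness.** Thms. 4.1(a) and 5.1(a) are optimal up to constants in the worst case. Settling for constant-factor Bayes accuracy does not avoid the square-root law.

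## 7. Discussion

We have shown that a restricted test-time update can be exactly Bayesian outside the kernel regime. The resource it needs is the sum of squared ranks, and the information in the prompt controls this sum.

**Novelty boundary.** Föllmer's drift, Lemma B.1 and unbiased sketching are known. Our contributions are the exact rank-one shift, the rank transportation inequality and its sharpness, and the resulting posterior and trajectory theorems.

**Scope and future directions.** The base must be randomized for exact sampling, since a posterior sample minus a fixed matrix has full rank almost surely. Thm. 4.2 bounds expected rank and gives no efficient algorithm: computing its drift is itself a posterior inference problem. Thm. 5.1(b) is explicit, but it solves a stochastic differential equation, forms each full-size step temporarily, and does not compress optimizer state. It says nothing about noiseless training. We have not optimized constants or run experiments.

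Two questions remain open. Can $\log(eJ/2H)$ be replaced by the logarithm of the width, for exact sampling from arbitrary densities? Are the factors $m_b$ in Thm. 5.1(b) necessary?

## Appendix A. Roadmap

App. B.1 constructs the rank-one shift. App. B.2 applies it along Föllmer's drift. App. B.3 gives the online construction, and App. B.4 proves the lower bounds. We use three standard facts throughout.

- **Gluing.** Couplings of $(\nu_0,\nu_1),\dots,(\nu_{T-1},\nu_T)$ can be realized along one Markov chain. Rank is subadditive, so the rank bounds add.
- **Limits.** Rank is bounded and lower semicontinuous. Upper bounds on expected rank therefore survive weak limits of couplings.
- **Measurability.** When a coupling depends on a parameter, such as the prompt, the couplings obeying our bounds form a Borel set with nonempty compact sections. The Arsenin–Kunugui theorem gives a Borel selection (Kechris, 1995, Thm. 18.18). Disintegrating it gives a sampling rule for the update.

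## Appendix B. Proofs (by main-text order)

### B.1 Proofs for Sec. 3

The following is a special case of Song (2026, Lemma 2.4). We include a proof.

**Lemma B.1.** *Let $h:\mathbb R\to\mathbb R^m$ be smooth with $\|h'\|\le2$. There are $\zeta\sim\mathcal N(0,1)$ and standard vectors $Z_-,Z_+$ such that $Z_+-Z_-=h(\zeta)-\mathbb Eh(\zeta)$.*

*Proof.* Let $\beta$ and $B$ be independent Brownian motions in $\mathbb R$ and $\mathbb R^m$, and put $\zeta=\beta_1$. Itô's formula gives
$$h(\zeta)-\mathbb Eh(\zeta)=\int_0^1v_t\,d\beta_t,\qquad v_t=\mathbb E[h'(\beta_1)\mid\beta_t],\quad\|v_t\|\le2 .$$
Set
$$Z_\pm=\int_0^1\big(I-\tfrac14v_tv_t^\top\big)^{1/2}dB_t\pm\frac12\int_0^1v_t\,d\beta_t .$$
Both martingales have quadratic variation $I\,dt$. By Lévy's characterization, both endpoints are standard. ∎

#### Proof of Thm. 3.1(a)

By orthogonal invariance, assume that $\mu$ is diagonal with entries $\sigma_1\ge\dots\ge\sigma_d\ge0$, where $d=\min\{p,q\}$. Let $\Phi$ be the normal distribution function and $\psi=\sqrt3(2\Phi-1)$. For $\zeta\sim\mathcal N(0,1)$, the variable $\psi(\zeta)$ has mean $0$ and variance $1$. Moreover $\psi^2\le3$ and $(\psi')^2\le6/\pi$.

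We will set $s_i=\psi(\zeta_i)$ and $R_{ij}=\sqrt{\sigma_i\sigma_j}\,s_is_j$ for $i,j\le d$, with zeros elsewhere. This is (2), so $\operatorname{rank}R\le1$.

Partition the leading $d\times d$ entries into the sets $E_i=\{(i,j),(j,i):j\le i\}$, and treat them in the order $i=1,\dots,d$. Given $s_1,\dots,s_{i-1}$, the restriction $R|_{E_i}$ is a smooth function $h_i(\zeta_i)$ with mean $\mu|_{E_i}$. Its derivative satisfies
$$\|h_i'\|^2=(\psi')^2\Big(2\sigma_i\sum_{j<i}\sigma_js_j^2+4\sigma_i^2\psi^2\Big)\le\frac6\pi\Big(6\sum_{j<i}\sigma_j^2+12\sigma_i^2\Big)\le\frac{72}\pi\|\mu\|^2\le4 .$$
The first inequality uses $\sigma_i\le\sigma_j$ for $j<i$. This ordering is what makes the bound dimension-free.

Apply Lemma B.1 to $h_i$, with fresh Brownian motions, to generate $\zeta_i$ and $Z_\pm|_{E_i}$. Conditionally on all earlier stages, each of $Z_+|_{E_i}$ and $Z_-|_{E_i}$ is standard. Fill the remaining entries of both matrices with the same independent standard variables.

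Then $Z_+$ and $Z_-$ are standard matrices and $Z_+-Z_-=R-\mu$. With $Z=Z_-$, we obtain $Z+R=Z_++\mu\sim\mathcal N(\mu,I)$. ∎

#### Proof of Thm. 3.1(b)

Split a shift $\mu'$ into equal parts, apply (a) after scaling, and glue. This couples $\mathcal N(0,\frac12I)$ with $\mathcal N(\mu',\frac12I)$ so that the difference has rank at most
$$\big\lceil\tfrac52\sqrt2\,\|\mu'\|\big\rceil. \tag{5}$$

It remains to remove the ceiling. Let $\ell=\|\mu\|>0$. Couple $A\sim\mathcal N(0,\frac12I)$ and $A'\sim\mathcal N(\mu,\frac12I)$ by making their components orthogonal to $\mu$ equal and coupling their components along $\mu/\ell$ maximally. When these last components differ, they lie on opposite sides of $\ell/2$. Hence $A'-A=\vartheta\mu/\ell$, where
$$\vartheta\ge0,\qquad\mathbb E\vartheta=\ell,\qquad\mathbb P(\vartheta>0)=2\Phi(\ell/\sqrt2)-1\le\ell/\sqrt\pi .$$

Given $(A,A')$, use (5) to draw $B\sim\mathcal N(0,\frac12I)$ and $R$ with $B+R\sim\mathcal N(A'-A,\frac12I)$. Then $Z=A+B$ is standard. Conditionally on $(A,A')$, the matrix $Z+R$ has law $\mathcal N(A',\frac12I)$, so its marginal law is $\mathcal N(\mu,I)$. Finally,
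$$\mathbb E\operatorname{rank}R\le\tfrac52\sqrt2\,\mathbb E\vartheta+\mathbb P(\vartheta>0)\le\big(\tfrac52\sqrt2+\pi^{-1/2}\big)\ell\le4.1\,\ell .\qquad∎$$

#### Proof of Prop. 3.2

Let $c_k=\sqrt{1-k/T}$, and let $\nu_k$ be the law of $x_k+c_kZ$ for an independent standard $Z$. Then $\nu_0=\gamma$ and $\nu_T$ is the law of $x_T$. Since $1/T+c_{k+1}^2=c_k^2$, the law $\nu_{k+1}$ is also that of $x_k+a_k+c_kZ$.

Given $(x_k,a_k)$, apply Thm. 3.1(b) independently in each block, with shift $a_k^{(b)}/c_k$. The pair
$$\big(x_k+c_kZ,\ x_k+c_k(Z+R)\big)$$
couples $\nu_k$ with $\nu_{k+1}$. Its difference has expected rank at most $4.1\,\mathbb E\|a_k^{(b)}\|/c_k$ in block $b$. Gluing these $T$ couplings proves the claim. ∎

### B.2 Proofs for Sec. 4

#### Proof of Thm. 4.1

**The drift.** We use the following result (Föllmer, 1985; Lehec, 2013). Let $(x_t)_{t\le1}$ be the coordinate process under Wiener measure reweighted by $g(x_1)$, and let $(\mathcal F_t)$ be its filtration. Then $x_1\sim\nu$, the path is a Brownian bridge given $x_1$, and
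$$dx_t=u_t\,dt+dB_t,\qquad u_t=\nabla\log\mathsf P_{1-t}g(x_t),\qquad\int_0^1\mathbb E\|u_t\|^2dt=2H .$$
Here $\mathsf P$ is the heat semigroup, $B$ is an $(\mathcal F_t)$-Brownian motion, and $u$ is a square-integrable martingale on $[0,1)$. Write $\omega(t)=\mathbb E\|u_t\|^2$, which is nondecreasing.

In case (a), Cauchy–Schwarz gives $\nabla g\in L^1(\gamma)$, so $\nabla\mathsf P_sg=\mathsf P_s\nabla g$ for $0<s<1$. By Bayes' formula,
$$u_t=\mathbb E[\nabla\log g(x_1)\mid\mathcal F_t].$$
Thus $u$ extends to $t=1$, with $\omega\le J$. In particular $2H\le J$.

**Discretization.** Let $t_*=1$ in case (a), and let $t_*$ be the given value of $t$ in case (b). Apply Prop. 3.2 with
$$\xi_{k+1}=\sqrt T\,(B_{(k+1)/T}-B_{k/T}),\qquad a_k=\tfrac1T\,u_{k/T}\,\mathbf 1\{(k+1)/T\le t_*\}.$$
The martingale identity $\mathbb E\|u_t-u_s\|^2=\omega(t)-\omega(s)$ and telescoping give
$$\Big\|\sum_ka_k-\int_0^{t_*}u_t\,dt\Big\|_{L^2}\le\sqrt{\omega(t_*)}\,\big(T^{-1/2}+T^{-1}\big).$$
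The endpoint therefore converges in $L^2$ to $x_{t_*}+B_1-B_{t_*}$. By the bridge property, this limit has the law of $t_*W+\sqrt{1-t_*^2}\,Z'$, which is $\nu$ when $t_*=1$.

The function $t\mapsto\mathbb E\|u_t^{(b)}\|/\sqrt{1-t}$ is nondecreasing, so its left Riemann sums are at most its integral. The couplings are tight because their marginals converge. A weak limit point has the required marginals and satisfies
$$r_b\le4.1\int_0^{t_*}\frac{\mathbb E\|u_t^{(b)}\|}{\sqrt{1-t}}\,dt\qquad\text{for all }b. \tag{6}$$
Minkowski's and Jensen's inequalities now give
$$\Big(\sum_br_b^2\Big)^{1/2}\le4.1\int_0^{t_*}\sqrt{\frac{\omega(t)}{1-t}}\,dt. \tag{7}$$

**The integral.** For $t_*<1$, Cauchy–Schwarz bounds the integral in (7) by $\sqrt{2H\log\frac1{1-t_*}}$. Since $2(4.1)^2<34$, this proves (b).

For (a), assume $H>0$. We split the time integral, as in the entropy–information estimates of Ledoux et al. (2015). Put $\epsilon=2H/J\le1$. Use Cauchy–Schwarz on $[0,1-\epsilon]$ and $\omega\le J$ on $[1-\epsilon,1]$. The integral is at most
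$$\sqrt{2H\log(1/\epsilon)}+2\sqrt{J\epsilon}=\sqrt{2H}\,\Big(2+\sqrt{\log\tfrac J{2H}}\Big).$$
The claim follows from $(2+\sqrt y)^2\le5(1+y)$ and $10(4.1)^2<170$. ∎

#### Proof of Thm. 4.2

In the coordinates $z=(w-w_0)/\tau$, the posterior has density proportional to $p(P_n\mid w_0+\tau z)$ with respect to $\gamma$. Let $H(P_n)$ and $J(P_n)$ be the quantities of Thm. 4.1 for this law. Their expectations are $\mathcal H$ and $\mathcal J$, so both are finite almost surely.

For each prompt, select the coupling of Thm. 4.1(a), including the bounds (6). Its first marginal is always $\gamma$. We may therefore draw $\bar w\sim\pi$ independently of everything else and then sample $\Delta$ from its conditional law. The resulting weights follow the posterior.

The function $(H,J)\mapsto H\log(eJ/2H)$ is jointly concave, by the log-sum inequality. Two applications of Jensen's inequality give
$$\sum_br_b^2\le\mathbb E\sum_b\mathbb E[\operatorname{rank}\Delta^{(b)}\mid P_n]^2\le170\,\mathbb E\Big[H(P_n)\log\frac{eJ(P_n)}{2H(P_n)}\Big]\le170\,\mathcal H\log\frac{e\mathcal J}{2\mathcal H}.$$
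Averaging (6) over prompts gives (3).

Given $(P_n,X)$, the $m$ predictions are independent, with mean $M_{\rm Bayes}$ and variance $\operatorname{Var}(f_{w_\star}(X;P_n)\mid P_n,X)$. Their average thus has Bayes gap $\mathcal V_0/m$. ∎

### B.3 Proofs for Sec. 5

#### Proof of Thm. 5.1(a)

Fix the prompt and apply Prop. 3.2 to $x_k=(w_k-w_0)/(\varsigma\sqrt T)$. This gives
$$r_b\le4.1\,\frac{G_b}{\varsigma}\sum_{j=1}^Tj^{-1/2}\le8.2\,\Lambda_b .\qquad∎$$

#### Proof of Thm. 5.1(b)

Fix the prompt and rescale so that $\varsigma=1$. Then $\Lambda_b^2=G_b^2T$. We construct $\Delta_t$ for real $t\in[0,T]$. At each integer time $k$, we evaluate $a_k$ at the simulated iterates and hold it fixed on $[k,k+1)$.

**Splitting the step.** Order the singular values of $a_k^{(b)}$ decreasingly. For $0\le j<m_b$, let $U_j\Sigma_jV_j^\top$ be the part of its singular value decomposition with indices $2^j\le i<2^{j+1}$. Define
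$$F_1=U_j\Sigma_j^{1/2},\qquad F_2=V_j\Sigma_j^{1/2},\qquad F=\binom{F_1}{F_2}.$$
We suppress the group index $(b,j)$. The $i$th singular value is at most $G_b/\sqrt i$, and the group has at most $2^j$ members. Hence
$$\|F_1\|_{\rm op}^2,\ \|F_2\|_{\rm op}^2\le G_b2^{-j/2},\qquad\|F\|^2\le2G_b2^{j/2}=:c/T. \tag{8}$$

**The factors.** Each group has a state $Y=\binom{Y_1}{Y_2}\in\mathbb R^{(p_b+q_b)\times\rho_b}$, initially zero. We set
$$\Delta^{(b)}=\sum_jY_1Y_2^\top,$$
which has rank at most $m_b\rho_b$. Define
$$S=\big(Y^\top Y+\tfrac c{\rho_b}I\big)^{-1},\qquad C=(S/\operatorname{tr}S)^{1/2}.$$
Then $\operatorname{tr}C^2=1$. The inequality between the harmonic and arithmetic means gives
$$\|YC\|_{\rm op}^2\le\frac1{\operatorname{tr}S}\le\frac{\|Y\|^2+c}{\rho_b^2}. \tag{9}$$

Let $\zeta$ be the first time at which some group has $\|Y\|^2=2c$. Until then, evolve the factors by
$$dY=F\,d\beta\,C,$$
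where the noise $\beta$ is specified below. After $\zeta$, freeze all factors.

Let $\mathsf L$ be the linear map from the collection of all group noises to weight space whose block $b$ is
$$(\mathsf L\beta)^{(b)}=\sum_j\big(F_1\beta CY_2^\top+Y_1C\beta^\top F_2^\top\big).$$
Each summand acts on the noise of its own group. Before $\zeta$, (8) and (9) bound its squared operator norm by
$$4G_b2^{-j/2}\cdot\frac{3c}{\rho_b^2}=\frac{24\Lambda_b^2}{\rho_b^2}\le\frac3{m_b}.$$
By Cauchy–Schwarz over $j$, we obtain $\|\mathsf L\|_{\rm op}^2\le3$.

**The noise.** Let $\beta'$ be an independent standard Brownian motion, and set
$$d\beta=-\tfrac12\mathsf L^\top d\Xi+\big(I-\tfrac14\mathsf L^\top\mathsf L\big)^{1/2}d\beta'.$$
On each interval $[k,k+1)$, the coefficients are smooth in the states on a neighborhood of the stopping region. The system therefore has a unique strong solution up to $\zeta\wedge T$.

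The quadratic variation of $\beta$ is $I\,dt$. Thus $d\beta\,C^2\,d\beta^\top=I\,dt$ within each group. Since $\sum_jF_1F_2^\top=a_k^{(b)}$, Itô's formula gives
$$d\Delta=a_k\,dt+\mathsf L\,d\beta\qquad(k\le t<k+1,\ t<\zeta).$$
Define $dB=d\Xi+\mathbf 1\{t<\zeta\}\mathsf L\,d\beta$. Before $\zeta$, its quadratic variation is
$$\big(I-\tfrac12\mathsf L\mathsf L^\top-\tfrac12\mathsf L\mathsf L^\top+\mathsf L\mathsf L^\top\big)dt=I\,dt,$$
and after $\zeta$ it is also $I\,dt$. So $B$ is a standard Brownian motion on $[0,T]$, independent of the optimizer's seed.

Run (4) with $\xi_{k+1}=B_{k+1}-B_k$. By induction, its iterates equal $w_0+\Xi_k+\Delta_k$ for all $k\le\zeta\wedge T$. It remains to show that $\mathbb P(\zeta\le T)\le\delta$.

**The stopping time.** In each group,
$$d\|Y\|^2=\|F\|^2dt+2\langle F^\top YC,d\beta\rangle .$$
By (8), the total drift is at most $c$. By (8) and (9), the stopped martingale term has quadratic variation at most $12c^2/\rho_b^2$. For $\|Y\|^2$ to reach $2c$, this martingale must reach $c$. The exponential martingale inequality bounds that probability by $e^{-\rho_b^2/24}\le\delta/N$. A union bound over the $N$ groups completes the proof. ∎

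### B.4 Proofs for Sec. 6

#### Proof of Prop. 6.1

Let $n=\sum_bd_b^2$, $w_0=0$, $\tau=1$ and $f_w(x)=\langle w,x\rangle$. The prompt observes each coordinate of $w_\star$ once, with independent Gaussian noise of variance $1/3$. The query is a uniformly chosen coordinate. Then $\mathcal H=n\log2$, $\mathcal J=3n$ and $\mathcal V_0=1/4$.

Put $E=\bar w+\Delta-w_\star$. If $\mathcal G\le\mathcal V_0$, then (1) gives $\mathbb E\|E\|^2\le n/2$.

Run the rule with the same base on a second, independent task, and mark its variables with primes. The errors are conditionally i.i.d. given $\bar w$, so $\mathbb E\|E-E'\|^2\le2\,\mathbb E\|E\|^2$. Moreover,
$$E-E'=\Delta-\Delta'-\sqrt2Z,\qquad Z:=(w_\star-w_\star')/\sqrt2\sim\gamma .$$

Let $k_b$ be the rank of block $b$ of $\Delta-\Delta'$, so that $\mathbb Ek_b\le2r_b$. The Eckart–Young theorem and Cauchy–Schwarz give
$$\tfrac12\|(E-E')^{(b)}\|^2\ge\|Z^{(b)}\|^2-\sqrt{k_b\operatorname{tr}\big[(Z^{(b)}Z^{(b)\top})^2\big]} .$$
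The expected trace equals $d_b^2(2d_b+1)\le3d_b^3$. Take expectations, sum over blocks, and apply Hölder's inequality:
$$\frac n2\le\sum_b\sqrt{6r_bd_b^3}\le\sqrt6\,n^{3/4}\Big(\sum_br_b^2\Big)^{1/4}.$$
Thus $\sum_br_b^2\ge n/576\ge\mathcal H/400$. ∎

#### Proof of Prop. 6.2

Let $\eta=\kappa^{-1/2}$ and $\varphi(y)=\frac12\tanh(y/\eta)$. For $z\in\mathbb R^{D\times D}$, define
$$\Psi(z)=\operatorname{tr}\varphi(M),\qquad M=(z+z^\top)/\sqrt{2D}.$$

The function $\varphi$ is increasing and has oscillation $1$. By eigenvalue interlacing, adding a positive semidefinite rank-one matrix to $M$ increases $\operatorname{tr}\varphi(M)$ by an amount in $[0,1]$. A rank-one change of $z$ changes $M$ by a difference of two such matrices. Hence
$$|\Psi(z+\Delta)-\Psi(z)|\le\operatorname{rank}\Delta. \tag{10}$$
Differentiation also gives $\|\nabla\Psi\|^2=\frac2D\operatorname{tr}\varphi'(M)^2\le\kappa/2$.

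Under $\gamma$, the matrix $M$ belongs to the Gaussian orthogonal ensemble. For any bounded $\varphi$ with bounded derivative, the central limit theorem of Lytova and Pastur (2009) states that $\Psi-\mathbb E_\gamma\Psi$ converges in law, as $D\to\infty$, to $\mathcal N(0,v)$, where
$$v=\frac1{2\pi^2}\int_{-2}^2\int_{-2}^2\Big(\frac{\varphi(x)-\varphi(y)}{x-y}\Big)^2\frac{4-xy}{\sqrt{4-x^2}\sqrt{4-y^2}}\,dx\,dy .$$
The last fraction is at least $1$. Restricting to $x,y$ of opposite signs with absolute values in $[\eta,1]$ gives
$$v\ge\frac{\tanh^21}{\pi^2}\int_\eta^1\int_\eta^1\frac{dx\,dy}{(x+y)^2}\ge\frac1{18}\log\frac1{4\eta}.$$
Choose $\kappa_0$ so that this exceeds $\max\{1,\frac1{40}\log\kappa\}$ for all $\kappa\ge\kappa_0$.

Let $\theta=\sqrt{H_0/v}$ and $\nu\propto e^{\theta\Psi}\gamma$. Then $J\le\theta^2\kappa/2\le\kappa H_0$. The Lipschitz constant of $\Psi$ is bounded uniformly in $D$, so Gaussian concentration bounds all exponential moments of $\Psi-\mathbb E_\gamma\Psi$ uniformly. The central limit theorem and uniform integrability therefore give
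$$H\to\theta^2v/2=H_0/2,\qquad\mathbb E_\nu\Psi-\mathbb E_\gamma\Psi\to\theta v=\sqrt{H_0v}.$$
By (10), every coupling satisfies $\mathbb E\operatorname{rank}\Delta\ge\mathbb E_\nu\Psi-\mathbb E_\gamma\Psi$. Taking $D$ large proves the claim. ∎

#### Proof of Prop. 6.3

Take one $d\times d$ block with $d=\lfloor\Lambda/3\rfloor$. Set $\varsigma=T^{-1/2}$ and $a_k=\mu/T$, where $\mu=\Lambda I_d/\sqrt d$.

For any rule in the statement, $\Delta-\mu$ is a difference of two standard matrices. Hence $\mathbb E\|\Delta-\mu\|^2\le4d^2$. The Eckart–Young theorem gives
$$\|\Delta-\mu\|^2\ge(d-\operatorname{rank}\Delta)\,\Lambda^2/d .$$
Therefore $d-r_b\le4d^3/\Lambda^2\le4d/9$. ∎
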